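# The Price of Federation in Private Model Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most private federated algorithms repeat a single step: users send clipped vectors, and the server publishes their sum with Gaussian noise. We show that, at any constant privacy budget, such protocols are statistically no more powerful than statistical queries, up to polynomial factors. The result allows any number of adaptive rounds on the same data, messages of any dimension, unbounded computation and Poisson subsampling. It covers multi-epoch DP-SGD, DP-FedAvg and Private FedRep. As one consequence, these protocols need $2^{(1/2-o(1))d}$ users to learn a $d$-bit parity. This exponent is tight, while a trusted curator needs $O(d/\epsilon)$ users.

We then determine the federated minimax rate of personalized classification with margin $\rho$ and $m$ examples per user. For every number of users $n$ up to $e^{\Theta(1/\rho)}$, the rate is $\min\{1,1/(\rho\sqrt m)\}$, up to a factor $O(\log(n/\rho))$. Each user can attain this rate alone. A trusted curator can exploit a shared $k$-dimensional embedding and attain $\widetilde O(\sqrt{k/m}+k/(n\epsilon\rho^2))$. A superpolynomial separation persists when the shared representation fits every label exactly.

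## 1 Introduction

Model personalization is meant for users who have too little data to learn alone. In the shared representation framework, user $i$ has parameter $Uv_i$, where the embedding $U\in\mathbb R^{d\times k}$ is common to all $n$ users. If the users can learn $U$ together, each is left with a $k$-dimensional problem. Jain et al. [JRS+21] showed how to do this for regression under user-level differential privacy (DP).

Snedeker, Zhou and Bassily [SZB25] obtained two further results. For regression, they gave a federated algorithm whose server only adds up clipped gradients and perturbs the sum. For classification with margin $\rho$ under arbitrary distributions, they proved the dimension-independent excess risk bound
$$\widetilde O\Big(\frac{k}{n\epsilon\rho^2}+\frac1{\rho\sqrt m}\Big).\tag{1}$$
The second result uses the exponential mechanism, so its server must hold the raw data. Moreover, the last term of (1) is the rate of learning alone. This leaves open whether a federated algorithm can gain anything from collaboration in this setting.

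Answering this requires a lower bound against all algorithms built from noisy sums. It is tempting to treat each sum as a statistical query, but that argument fails. The noise in a private average can be of order $1/n$, far below the sampling error $1/\sqrt n$. The answers therefore describe the particular sample, and later rounds return to that same sample. With fine enough precision, gradient descent can in fact simulate any learning algorithm [AS20, AKM+21].

In this work, we show that the privacy budget prevents this, and we use the result to settle the question.

### 1.1 Contributions

**Noisy aggregation is equivalent to statistical queries:** Fix a protocol and a reference distribution $Q$. We construct one bounded feature map such that the protocol can distinguish $P$ from $Q$ only if their feature means differ by $n^{-1-o(1)}$ (Theorem 3). The bound does not depend on the number of rounds or the message dimension. It follows that the transcript can be simulated by statistical queries, and hence under local DP, with polynomial overhead (Theorem 4). It also gives the tight exponent for learning parities (Corollary 5).

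**The federated minimax rate under a margin loss:** No such protocol improves on learning alone by more than a logarithmic factor, even if all users have the same distribution (Theorem 7). The lower bound is unconditional and allows arbitrary output classifiers. When the shared representation model holds exactly, no fixed polynomial number of users suffices for all constant $k$ (Theorem 8).

**An exponential separation from the trusted curator:** A small change to the construction of [SZB25] replaces the last term of (1) by $\sqrt{k/m}$ (Proposition 9). At an accuracy that a curator reaches with $\rho^{-3}$ users, noisy aggregation needs $\exp(\widetilde\Omega(1/\rho))$ users.

### 1.2 Related Work

**Private model personalization:** The regression algorithms of [JRS+21, SYK+23, SZB25] share information through Gaussian-perturbed sums. They show that collaboration helps under distributional assumptions. Aliakbarpour et al. [ABS+24] separate several privacy notions for personalization with a central curator. Our separation keeps the privacy notion fixed and restricts how the server reads the data.

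**Restricted trust models:** Local DP is equivalent to the statistical query model, while a curator can learn parities [KLN+11]. The closest lower bound to ours is due to Cheu and Ullman [CU21], who prove exponential lower bounds for pan-private and robust shuffle protocols. Their hybrid argument applies to noisy aggregation when each user takes part only once. It relies on the earlier users' contributions being complete, which fails when users return. No analogous bound holds for multi-round shuffling, which supports general secure computation [BHNS20]. To our knowledge, no such lower bound was known for Gaussian aggregation with unrestricted reuse of the data.

**The power of gradient methods:** Abbe et al. [AKM+21] show that full-batch gradient descent simulates any sample-based learner when its precision is finer than about $1/n$. Their reduction to statistical queries needs a precision much coarser than the sampling error. Private noise need not lie in either regime. Generalization theorems for DP [BNS+16] bound the error of each answer, but do not reproduce the distribution of the transcript.

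**Techniques:** Hybrid arguments restricted by the size of a function's derivatives appear in pseudorandomness for polynomial threshold functions [Kan11, KM22]. We combine this idea with the Maurey–Pisier rotation argument [Pis86]. The multiplicative weights step in Theorem 4 follows Feldman [Fel17]. Our hard instances use the correlation of majority with parity [KKMS08] and the interpolation of parity on typical Hamming weights [Dan16].

## 2 Preliminaries

User $i\in[n]$ holds a dataset $S_i$ of $m$ independent examples from a distribution $\mathcal D_i$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. All norms of vectors and tensors are Euclidean. We write $\mathrm{TV}$ for total variation distance and $\chi_A(\omega)=\prod_{l\in A}\omega_l$ for a parity.

For classifiers $h=(h_1,\dots,h_n)$ and a margin $\rho\in(0,1/2]$, let
$$L(h)=\frac1n\sum_{i=1}^n\Pr_{\mathcal D_i}[h_i(x)\ne y],\qquad \mathrm{OPT}_\rho=\inf_{U,v_1,\dots,v_n}\frac1n\sum_{i=1}^n\Pr_{\mathcal D_i}\big[y\langle x,Uv_i\rangle\le\rho\big].$$
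The infimum is over $U\in\mathbb R^{d\times k}$ with orthonormal columns and $\|v_i\|\le1$. The **excess risk** of an algorithm is $\mathbb E L(h)-\mathrm{OPT}_\rho$.

**Billboard model.** The server publishes an output $Y$, and user $i$ computes $h_i$ from $(S_i,Y)$. The algorithm is $(\epsilon,\delta)$-user-level DP if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for every event $E$, where $Y'$ is the output after one user's dataset is replaced. A **trusted curator** may compute $Y$ in any way that meets this condition.

**Definition 1** (Statistical queries [Kea98]). A statistical query to a distribution $P$ on $\mathcal S$ is a function $\phi:\mathcal S\to[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of $\mathbb E_P\phi$.

For us, an element of $\mathcal S$ is the entire input of one user.

## 3 The Power of Noisy Aggregation

### 3.1 Problem Setting

**Definition 2.** A **$\mu$-aggregation protocol** has $T$ rounds, sampling rates $p_t\in(0,1]$, and measurable message functions $f_{i,t}$ with values in $\mathbb R^q$. For every user $i$, input $s$ and sequence $y\in(\mathbb R^q)^T$, they satisfy
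$$\|f_{i,t}(s,y_{<t})\|\le1\ \text{ for all }t,\qquad\sum_{t=1}^Tp_t^2\,\|f_{i,t}(s,y_{<t})\|^2\le\mu^2.\tag{2}$$
In round $t$, the server publishes
$$Y_t=\sum_ib_{i,t}\,f_{i,t}(S_i,Y_{<t})+\xi_t.$$
The bits $b_{i,t}\sim\mathrm{Bernoulli}(p_t)$ and the noise vectors $\xi_t\sim\mathcal N(0,I_q)$ are independent and are not published. The **transcript** is $Y=(Y_1,\dots,Y_T)$.

Public coins are allowed, and all our arguments condition on them. A user's private coins count as part of its input. There is no restriction on $T$, on $q$ or on computation.

Condition (2) is the usual calibration of Gaussian noise:

- Private FedRep and its initialization [SZB25] have $p_t=1$ and $\mu=O(\epsilon/\sqrt{\log(1/\delta)})$.
- DP-SGD [ACG+16] and DP-FedAvg [MRTZ18], with sampling rate $p$ and noise multiplier $\sigma\ge1$, have $\mu=p\sqrt T/\sigma$. This is $O(\epsilon/\sqrt{\log(1/\delta)})$ under the calibration of [ACG+16].
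- Methods that add correlated noise $C^{-1}\xi$ with $C$ lower triangular, such as DP-FTRL [KMS+21], take this form after the transcript is multiplied by $C$.

When $p_t=1$, the first bound in (2) loses no generality. A round with message $f$ can be replaced by $j$ rounds with message $f/\sqrt j$.

### 3.2 Main Result

We include an extra user $0$ whose input is the same in the two runs being compared. This lets us analyze that user's personalized model later. When user $0$ is not needed, it sends zero.

**Theorem 3.** *For every $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. Fix a $\mu$-aggregation protocol for users $0,\dots,n$, distributions $Q_1,\dots,Q_n$ and $\gamma\in(0,1)$. Put*
$$K=(n/\gamma)^\beta\,e^{C_\beta(1+\mu^2)}.$$
*There are maps $\Phi_1,\dots,\Phi_n$ from inputs to the unit ball of a Hilbert space such that, for all distributions $P_1,\dots,P_n$ and every input $s_0$,*
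$$\mathrm{TV}(Y_P,Y_Q)\le\Big(K\sum_{i=1}^n\big\|\mathbb E_{P_i}\Phi_i-\mathbb E_{Q_i}\Phi_i\big\|\Big)^{1/2}+\gamma.$$
*Here $Y_P$ is the transcript when user $0$ holds $s_0$ and the other users hold independent inputs $S_i\sim P_i$. The transcript $Y_Q$ is defined in the same way.*

The maps do not depend on $P_1,\dots,P_n$ or on $s_0$. By averaging over private coins, we may take them to depend on the data alone.

The proof is in Appendix B, and we describe it here for $p_t=1$. We move gradually from $Q$ to $P$. Let $f(s)$ be the concatenation of user $i$'s messages. Relative to a run without that user, input $s$ has likelihood ratio $\exp(\langle f(s),\xi\rangle-\|f(s)\|^2/2)$. This function acts as a statistical query, and we would like to discard the runs in which it separates $P_i$ from $Q_i$. However, that event depends on $\xi$, which together with $Y$ reveals the exact sums. Discarding it would itself be a highly sensitive operation on the data.

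We define the event using $Z=\xi+g$, where $g$ is fresh Gaussian noise. Revealing $Z$ amounts to publishing a second noisy copy of the sums. Once $Z$ is revealed, the likelihood ratio is evaluated at the mirror point $\xi-g$. We measure separation by a weighted norm of derivatives whose logarithm is nearly Lipschitz. Gaussian concentration then shows that its values at $\xi+g$ and $\xi-g$ are comparable, in any dimension.

### 3.3 Simulation by Statistical Queries

**Theorem 4.** *Fix a $\mu$-aggregation protocol whose $n$ users hold i.i.d. inputs from an unknown distribution $P$ on a finite set $\mathcal S$. Let $K$ be as in Theorem 3 and $\Delta=\gamma^2/(nK)$. There is an algorithm that makes $\widetilde O(\Delta^{-4}\log|\mathcal S|)$ statistical queries of tolerance $\Delta/8$ and whose output is within total variation $3\gamma$ of the transcript.*

A statistical query can be answered by polynomially many fresh users, either through one noisy sum or under pure local DP [KLN+11]. Hence, for constant $\mu$, the three models have the same sample or query complexity, up to polynomial factors that include $\log|\mathcal S|$. The simulation need not be computationally efficient.

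**Corollary 5.** *Fix $\mu>0$. Suppose each user holds one example $(\omega,\chi_A(\omega))$ with $\omega$ uniform in $\{\pm1\}^d$. The least $n$ for which a $\mu$-aggregation protocol identifies every $A\subseteq[d]$ from its transcript with probability $2/3$ is $2^{(1/2\pm o(1))d}$.*

A curator needs $O(d/\epsilon)$ users for this task [KLN+11]. The example also shows that $K$ must grow exponentially in $\mu^2$. With $\mu^2=O(d)$, each user can transmit a one-hot encoding of its example in its own coordinates, and $O(d)$ users then suffice.

## 4 Margin-based Personalized Classification

### 4.1 Lower Bounds for Federated Protocols

Consider a finite family of distributions $P_z$ with densities $1+\psi_z$ relative to a distribution $Q$. With $z'$ uniform, define its **correlation** as
$$\kappa=\max_z\ \mathbb E_{z'}\big|\mathbb E_Q[\psi_z\psi_{z'}]\big|.$$
In the *real experiment*, $z$ is uniform and all $n$ users draw independent inputs from $P_z$. In the *solo experiment* for user $i$, that user still draws from $P_z$, but all others draw from $Q$. User $i$ can simulate the solo experiment without help.

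**Lemma 6.** *Suppose $\kappa\le\gamma^6n^{-4}e^{-2C_1(1+\mu^2)}$. For every $\mu$-aggregation protocol and every user $i$, the laws of $(z,S_i,Y)$ in the real and solo experiments are within total variation $2\gamma$.*

We apply this to many small parity problems placed in orthogonal blocks. Each block is too large for noisy aggregation to solve, and there are too many blocks for one user's sample.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $\Lambda=\lceil C(\log(n/\rho)+\mu^2)\rceil$, and suppose $\Lambda\le1/(2\rho)$ and $d\ge\rho^{-2}$. For all $m\ge1$ and $1\le k\le d$, every $\mu$-aggregation protocol has excess risk at least*
$$\frac1{20}\min\Big\{\frac1{\sqrt\Lambda},\ \frac1{\Lambda\rho\sqrt m}\Big\}$$
*on some instance with $\mathcal D_1=\dots=\mathcal D_n$.*

If each user minimizes the ramp loss on its own data, the excess risk is $O(\min\{1,1/(\rho\sqrt m)\})$ [BM02]. Theorem 7 therefore determines the federated minimax rate within a factor $O(\Lambda)$.

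The instances in Theorem 7 have noisy labels. The next theorem shows that an obstruction remains without noise.

**Theorem 8.** *For every $a>0$ there are an integer $k$ and a constant $\nu>0$ such that the following holds for every fixed $\mu$ and all sufficiently small $\rho$. In a suitable dimension, every $\mu$-aggregation protocol with $n\le\rho^{-a}$ and $m\le\rho^{-\nu}$ has $\mathbb EL(h)\ge0.49$ on some instance with $\mathrm{OPT}_\rho=0$.*

### 4.2 Comparison with a Trusted Curator

The following algorithm is the construction of [SZB25], with the 0-1 loss as its score and without sample splitting. Its improved guarantee comes from bounding the complexity of the local step by $k$.

> **Algorithm 1** (Personalized classification with a curator)
>
> 1. Set $k'=\Theta(\rho^{-2}\log(2nmk))$. Draw $M\in\mathbb R^{k'\times d}$ with independent uniform entries $\pm1/\sqrt{k'}$.
> 2. Let $\mathcal N$ be a minimum $(\rho/4)$-cover of the Frobenius ball of radius $\sqrt{2k}$ in $\mathbb R^{k'\times k}$.
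> 3. Let $\widehat L_i(V,v)$ be the fraction of $(x,y)\in S_i$ with $y\langle Mx,Vv\rangle\le0$. Select $\widetilde U\in\mathcal N$ by the exponential mechanism with loss $\frac1n\sum_i\min_v\widehat L_i(\cdot,v)$. Publish $(M,\widetilde U)$.
> 4. User $i$ picks $\hat v_i\in\arg\min_v\widehat L_i(\widetilde U,v)$ and predicts $\mathrm{sign}\langle Mx,\widetilde U\hat v_i\rangle$.

**Proposition 9.** *For $\epsilon\le1$, Algorithm 1 is $(\epsilon,0)$-user-level DP in the billboard model. Its excess risk is $O(\sqrt{k/m})+\widetilde O(k/(n\epsilon\rho^2))$.*

Take $k,\epsilon,\mu$ constant and $m=\rho^{-2}$. The curator attains excess risk $\widetilde O(\rho)$ with $\rho^{-3}$ users. By Theorem 7, an aggregation protocol needs $\exp(\widetilde\Omega(1/\rho))$ users to do the same. On the instances of Theorem 8 with $a\ge3$, the curator attains error $0.01$ with $m=O(k)$ and $n=\widetilde O(k/(\epsilon\rho^2))$.

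## 5 Conclusion

Gaussian aggregation with a constant privacy budget has the statistical power of statistical queries, however often it reuses the data. For distribution-free personalization under a margin loss, it gains at most a logarithmic factor over learning alone. The same problem benefits substantially from collaboration under a trusted curator.

Three questions remain open. *(i) Efficient simulation:* Can Theorem 4 preserve polynomial running time? *(ii) Other primitives:* Our proof uses Gaussian noise, and it does not cover private selection or general secure computation. Which minimal addition to noisy aggregation recovers the curator's rate? *(iii) Sharper bounds:* We have not optimized the large constant $C_\beta$ or the logarithmic factor in Theorem 7.

## Appendix A: Technical Lemmas

**Lemma 10.** *Suppose $\{P_z\}$ has correlation $\kappa$ relative to $Q$, and $\Phi$ takes values in the unit ball of a Hilbert space. Then $\mathbb E_z\|\mathbb E_{P_z}\Phi-\mathbb E_Q\Phi\|^2\le\kappa$.*

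*Proof.* Consider the Gram matrix of the $\psi_z$ in $L^2(Q)$, divided by the size of the family. Its absolute row sums are at most $\kappa$, so its eigenvalues are too. Hence $\mathbb E_z(\mathbb E_Q[\psi_z\phi])^2\le\kappa\,\mathbb E_Q\phi^2$ for every scalar function $\phi$. Sum this over the coordinates of $\Phi$. ∎

**Fact 11.** We use the following standard results [MT07, Ver18].

1. Fix $N$ vectors in the unit ball. A random sign matrix scaled by $1/\sqrt{k'}$, with $k'\ge C\tau^{-2}\log(2N/\delta)$ rows, preserves all their inner products and squared norms within $\tau$ with probability at least $1-\delta$.
2. For a loss of sensitivity $1/n$ on a finite set $\mathcal N$, the exponential mechanism is $(\epsilon,0)$-DP. Its expected loss exceeds the minimum by at most $2(1+\log|\mathcal N|)/(n\epsilon)$.
3. For a class of sets of VC dimension at most $k$, the expected uniform deviation of empirical frequencies on $m$ independent samples is $O(\sqrt{k/m})$.

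## Appendix B: Missing Proofs for Section 3

### B.1 Likelihood ratios

We consider runs of the protocol in which some users may be **silent**, meaning that their bits $b_{i,t}$ are all set to zero. To each run we attach an independent $g\sim\mathcal N(0,I_{qT})$ and put $Z=\xi+g$, where $\xi$ is the noise of that run.

For a user $i$, an input $s$ and $\zeta\in(\mathbb R^q)^T$, write $f_t=f_{i,t}(s,Y_{<t})$ and define
$$\ell_i(s;\zeta)=\prod_{t=1}^T\Big(1-p_t+p_t\,e^{\langle f_t,\zeta_t\rangle-\|f_t\|^2}\Big).$$
This function depends on $Y$. All derivatives below are taken in $\zeta$ with $Y$ held fixed.

**Lemma 12.** *Let $\mathbb E^s$ refer to a run in which user $i$ holds $s$, and $\mathbb E^{-i}$ to the same run with user $i$ silent. For every measurable $H\ge0$,*
$$\mathbb E^sH(Y,Z)=\mathbb E^{-i}\big[H(Y,Z)\,\ell_i(s;\xi-g)\big].$$

*Proof.* Fix the other users' inputs and bits, and let $F_t$ be the sum of their contributions in round $t$. It is a function of $Y_{<t}$. Regard $\xi_t=Y_t-F_t$ and $g_t=Z_t-\xi_t$ as functions of $(Y,Z)$. They agree with the actual noise vectors when user $i$ is silent.

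Let $\mathsf n$ be the standard Gaussian density. If user $i$ has bits $(b_t)$, the density of $(Y,Z)$ is
$$\prod_t\mathsf n(\xi_t-b_tf_t)\,\mathsf n(g_t+b_tf_t).$$
Its ratio to the density for $b=0$ is $\prod_t\exp\big(b_t(\langle f_t,\xi_t-g_t\rangle-\|f_t\|^2)\big)$. Averaging over $b$ gives $\ell_i(s;\xi-g)$. ∎

**Lemma 13.** *In any run, let $\zeta=\xi+g'$, where $g'$ is a standard Gaussian vector independent of the inputs, the bits and $\xi$. For every $i$, every fixed $s$ and all $\eta,\lambda>0$,*
$$\mathbb E\sum_{a\ge0}\frac{\eta^a}{a!}\|\nabla^a\ell_i(s;\zeta)\|^2\le\exp(\mu^2e^{\eta+2}),\qquad\mathbb E\,\ell_i(s;\zeta)^{-\lambda}\le\exp(C'_\lambda\mu^2),$$
*where $C'_\lambda$ depends only on $\lambda$.*

*Proof.* Condition on everything before round $t$. Then $c_t=\|f_t\|^2\le1$ is fixed, and $G_t=\langle f_t,\zeta_t\rangle-c_t$ has law $\mathcal N(-c_t,2c_t)$. In particular, $\mathbb Ee^{G_t}=1$ and $\mathbb Ee^{2G_t}=e^{2c_t}$.

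Suppose nonnegative adapted variables $X_t$ have conditional means at most $\exp(Cp_t^2c_t)$. The products of the variables $X_t\exp(-Cp_t^2c_t)$ then form a supermartingale, and (2) gives $\mathbb E\prod_tX_t\le e^{C\mu^2}$. We apply this observation twice.

For the first bound, write the sum over $a$ as $\sum_\alpha\eta^{|\alpha|}(\partial^\alpha\ell_i)^2/\alpha!$ over multi-indices. This expression factorizes over rounds, with factors
$$X_t=(1-p_t+p_te^{G_t})^2+p_t^2e^{2G_t}(e^{\eta c_t}-1).$$
The conditional mean of $X_t$ is $1+p_t^2(e^{(\eta+2)c_t}-1)$. By convexity, this is at most $1+p_t^2c_te^{\eta+2}$.

For the second bound, let $X_t=(1+p_t(e^{G_t}-1))^{-\lambda}$. Every convex combination of $1$ and $e^{G_t}$ is at least $e^{-|G_t|}$, and $|e^{G_t}-1|\le|G_t|e^{|G_t|}$. Taylor's theorem therefore gives
$$X_t\le1-\lambda p_t(e^{G_t}-1)+\tfrac{\lambda(\lambda+1)}2\,p_t^2\,G_t^2e^{(\lambda+4)|G_t|}.$$
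Since $c_t\le1$, the conditional mean is at most $1+C'_\lambda p_t^2c_t$. ∎

### B.2 Comparing the mirror points

Fix the parameters
$$\eta=\frac{300}{\beta^3},\qquad B=\exp(\mu^2e^{\eta+2}),\qquad r=\Big\lceil4\log\frac{4n\sqrt B}\gamma\Big\rceil,\qquad R=\sqrt{r/\eta}.$$
For $i\in[n]$, define
$$u_i(\zeta)=\int\ell_i(s;\zeta)\,d(P_i-Q_i)(s),\qquad\Theta_i(\zeta)=\Big(\sum_{a=0}^{r-1}R^{-2a}\|\nabla^au_i(\zeta)\|^2\Big)^{1/2}.$$
These functions are determined by $Y$, and $|u_i|\le\Theta_i$. The messages are bounded, so we may differentiate under the integral.

**Lemma 14.** *In any run, after adding independent randomness, there are nonnegative random variables $W_i$ and $J_i$ such that*
$$\Theta_i(\xi-g)\le W_i\,\Theta_i(\xi+g)+J_i.$$
*They satisfy $\mathbb EJ_i\le\gamma/n$ and $\mathbb EW_i^\lambda\le2e^{\lambda^2\pi^2R^2/2}$ for every $\lambda>0$.*

*Proof.* Drop the index $i$, and put $E(\zeta)=R^{-r}\|\nabla^ru(\zeta)\|$. By Cauchy–Schwarz,
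$$\|\nabla(\Theta^2)\|\le2\Theta\Big(\sum_{a<r}R^{-2a}\|\nabla^{a+1}u\|^2\Big)^{1/2}\le2R\,\Theta\,(\Theta+E).\tag{3}$$

Let $\tilde g$ be another independent standard Gaussian vector. Join $\xi+g$ to $\xi-g$ by the path
$$\zeta_\varphi=\xi+g\cos\varphi+\tilde g\sin\varphi,\qquad0\le\varphi\le\pi.$$
Let $N_\varphi$ be the component of the velocity $\dot\zeta_\varphi$ along the unit vector in the direction of $\nabla(\Theta^2)(\zeta_\varphi)$. Where this gradient vanishes, use a fixed unit vector.Given $(Y,\xi)$, the vectors $\zeta_\varphi-\xi$ and $\dot\zeta_\varphi$ are independent standard Gaussians. Hence $N_\varphi\sim\mathcal N(0,1)$, independently of $(Y,\zeta_\varphi)$.

By (3), $|\frac d{d\varphi}\Theta(\zeta_\varphi)|\le R(\Theta+E)|N_\varphi|$. To handle the zeros of $\Theta$, apply this to $(\Theta^2+\delta^2)^{1/2}$ and let $\delta\to0$ at the end. Grönwall's inequality gives the claimed comparison with
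$$W=\exp\Big(R\int_0^\pi|N_\varphi|\,d\varphi\Big),\qquad J=WR\int_0^\pi E(\zeta_\varphi)\,|N_\varphi|\,d\varphi.$$
Jensen's inequality in $\varphi$ yields $\mathbb EW^\lambda\le\mathbb Ee^{\lambda\pi R|N_0|}\le2e^{\lambda^2\pi^2R^2/2}$.

It remains to bound $J$. We have $\|\nabla^ru\|^2\le2\int\|\nabla^r\ell\|^2\,d(P_i+Q_i)$. Lemma 13 applies to each $\zeta_\varphi$, so
$$\mathbb EE(\zeta_\varphi)^2\le4B\,\frac{r!}{(\eta R^2)^r}=4B\,\frac{r!}{r^r}\le8B\,2^{-r}.$$
By the Cauchy–Schwarz and Minkowski inequalities,
$$\mathbb EJ\le\sqrt2\,e^{\pi^2R^2}\cdot\pi R\sqrt{8B}\,2^{-r/2}\le4\sqrt B\,e^{2\pi^2R^2}2^{-r/2}\le4\sqrt B\,e^{-r/4}\le\frac\gamma n.$$
Here we used $\pi R\le e^{\pi^2R^2}$ and $R^2\le r/300$. ∎

### B.3 Proof of Theorem 3

**The feature maps.** Let $\mathbb P^\circ$ be the run in which user $0$ is silent and user $i$ draws from $Q_i$. Define
$$\Phi_i(s)=B^{-1/2}\big(R^{-a}\nabla^a\ell_i(s;Z)\big)_{0\le a<r}.$$
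This is a vector-valued function of $(Y,Z)$, which we view as an element of $L^2(\mathbb P^\circ)$. It does not depend on $P_1,\dots,P_n$ or $s_0$. For $a<r$ we have $R^{-2a}=(\eta/r)^a\le\eta^a/a!$, so Lemma 13 gives $\|\Phi_i(s)\|\le1$. Put
$$\Delta_i=\|\mathbb E_{P_i}\Phi_i-\mathbb E_{Q_i}\Phi_i\|.$$
By construction, $\mathbb E^\circ\Theta_i(Z)^2=B\Delta_i^2$.

**The good event.** For $\theta\in[0,1]$, let $\mathbb P_\theta$ be the run in which user $0$ holds $s_0$ and user $i$ draws from $P_i^\theta=Q_i+\theta(P_i-Q_i)$. For $\tau>0$, let
$$\mathcal G=\Big\{\sum_{i=1}^n\Theta_i(Z)\le\tau\Big\}.$$
This is a fixed set of pairs $(Y,Z)$. Lemma 12 for user $0$, Lemma 13 and Cauchy–Schwarz give
$$\mathbb P_0(\mathcal G^c)\le\frac1\tau\sum_i\mathbb E^\circ\big[\ell_0(s_0;\xi-g)\,\Theta_i(Z)\big]\le\frac B\tau\sum_i\Delta_i.\tag{4}$$

**Interpolation.** Let $A$ be any event determined by $Y$, and let $\mathbb E_\theta^{-i}$ refer to $\mathbb P_\theta$ with user $i$ silent. The probability of $A\cap\mathcal G$ is multilinear in the input distributions. By Lemma 12,
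$$\frac d{d\theta}\mathbb P_\theta(A\cap\mathcal G)=\sum_i\mathbb E_\theta^{-i}\big[\mathbf 1_{A\cap\mathcal G}\,u_i(\xi-g)\big].$$
Applying Lemma 14 in each of these runs gives
$$\Big|\frac d{d\theta}\mathbb P_\theta(A\cap\mathcal G)\Big|\le\gamma+\sum_i\mathbb E_\theta^{-i}\big[\mathbf 1_{\mathcal G}\,\Theta_i(Z)\,W_i\big].\tag{5}$$

Let $\bar\ell_i=\int\ell_i(s;\xi-g)\,dP_i^\theta(s)$. Considering separately the cases $W_i\le n^\beta\bar\ell_i$ and $W_i>n^\beta\bar\ell_i$, we obtain
$$W_i\le n^\beta\bar\ell_i+\frac1n\,W_i^{1+1/\beta}\,\bar\ell_i^{\,-1/\beta}.\tag{6}$$
By Lemma 12, the first term of (6) contributes
$$n^\beta\,\mathbb E_\theta\Big[\mathbf 1_{\mathcal G}\sum_i\Theta_i(Z)\Big]\le n^\beta\tau$$
to the sum in (5).

For the second term, use $\mathbf 1_{\mathcal G}\Theta_i(Z)\le\tau$ and Cauchy–Schwarz. Since $2+2/\beta\le4/\beta$, Lemma 14 gives
$$\mathbb EW_i^{2+2/\beta}\le2\exp(8\pi^2\beta r/300)\le2e^{\beta r/2}.$$
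Jensen's inequality and Lemma 13 give $\mathbb E\bar\ell_i^{\,-2/\beta}\le\exp(C'_{2/\beta}\mu^2)$. The right side of (5) is therefore at most $\gamma+K_0\tau$, where
$$K_0=n^\beta+\sqrt2\,e^{\beta r/4}\exp(C'_{2/\beta}\mu^2/2).$$

**Conclusion.** Integrate over $\theta$ and use (4) to obtain
$$\mathbb P_0(A)-\mathbb P_1(A)\le\mathbb P_0(\mathcal G^c)+\mathbb P_0(A\cap\mathcal G)-\mathbb P_1(A\cap\mathcal G)\le\frac B\tau\sum_i\Delta_i+K_0\tau+\gamma.$$
Taking the supremum over $A$ and the infimum over $\tau$ gives
$$\mathrm{TV}(Y_P,Y_Q)\le\Big(4BK_0\sum_i\Delta_i\Big)^{1/2}+\gamma.$$
Finally, $e^{r/4}\le6n\sqrt B/\gamma$. Thus $4BK_0\le K$ for a suitable constant $C_\beta$. ∎

### B.4 Proof of Theorem 4

For a distribution $Q$ on $\mathcal S$, apply Theorem 3 with all $Q_i=Q$, and put $\Phi=n^{-1/2}(\Phi_1,\dots,\Phi_n)$. Then $\|\Phi(s)\|\le1$. If $\|\mathbb E_P\Phi-\mathbb E_Q\Phi\|\le\Delta$, the transcripts under $P$ and $Q$ are within $\sqrt{Kn\Delta}+\gamma=2\gamma$.

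Otherwise, a random query detects the difference. Since $\mathcal S$ is finite, the values of $\Phi$ span a finite-dimensional space. Draw a standard Gaussian vector $G$ in that space, and set
$$\phi_G(s)=\|\Phi(s)\|\,\mathrm{sign}\langle G,\Phi(s)\rangle,\qquad X=\mathbb E_P\phi_G-\mathbb E_Q\phi_G.$$
We have $\mathbb E_G[G\phi_G(s)]=\sqrt{2/\pi}\,\Phi(s)$, so Cauchy–Schwarz gives $\mathbb EX^2\ge2\Delta^2/\pi$. As $|X|\le2$, it follows that $\Pr[|X|\ge\Delta/2]\ge\Delta^2/11$.

The algorithm starts with $Q$ uniform and works in stages. Put $N=1+32\Delta^{-2}\log|\mathcal S|$. Each stage asks $\lceil11\Delta^{-2}\log(N/\gamma)\rceil$ independent queries $\phi_G$ for the current $Q$.

- If some answer differs from $\mathbb E_Q\phi_G$ by at least $3\Delta/8$, it identifies $\phi=\pm\phi_G$ with $\mathbb E_P\phi-\mathbb E_Q\phi\ge\Delta/4$. Replace $Q$ by the distribution proportional to $Qe^{\Delta\phi/4}$.
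- If no answer does, run the protocol on samples from $Q$ and output its transcript.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(P\|Q)$ by at least $\Delta^2/32$. Its initial value is at most $\log|\mathcal S|$, so there are at most $N$ stages. A stage with $\|\mathbb E_P\Phi-\mathbb E_Q\Phi\|>\Delta$ ends the algorithm with probability at most $\gamma/N$. The output is therefore within $3\gamma$ of the true transcript. ∎

### B.5 Proof of Corollary 5

Let $Q$ be uniform on pairs $(\omega,y)$. The functions $\psi_A=y\chi_A(\omega)$ are orthonormal, so $\kappa=2^{-d}$. Under $Q$, a uniform $A$ is guessed with probability at most $2^{-d}$. By Theorem 3 and Lemma 10, the average success probability is at most
$$2^{-d}+(Kn2^{-d/2})^{1/2}+\gamma.$$
Taking $\gamma=1/10$ gives $n^{1+\beta}\ge c_{\beta,\mu}2^{d/2}$ for every $\beta\in(0,1]$. This proves the lower bound.

For the upper bound, put $\mu'=\min\{\mu,1\}$, and let each user send $\mu'y\,e_\omega\in\mathbb R^{2^d}$ in a single round. The statistic $\langle Y,\chi_{A'}\rangle/(n\mu')$ is the empirical correlation of the labels with $\chi_{A'}$, plus Gaussian noise of variance $2^d/(n\mu')^2$. By Hoeffding's inequality and a union bound, $A$ maximizes this statistic with probability $2/3$ once $n\ge C\sqrt d\,2^{d/2}/\mu'$. ∎

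## Appendix C: Missing Proofs for Section 4

### C.1 Proof of Lemma 6

Treat user $i$ as user $0$ in Theorem 3, with $\beta=1$ and reference distribution $Q$ for every other user. The feature maps depend on neither $z$ nor $S_i$. Condition on $(z,S_i)$, apply the theorem, and average. By Jensen's inequality and Lemma 10, the distance is at most $(Kn\sqrt\kappa)^{1/2}+\gamma\le2\gamma$. ∎

### C.2 Proof of Theorem 7

**The instance.** Put
$$D=\big\lfloor(2\rho\Lambda)^{-2}\big\rfloor\ge\frac1{8\rho^2\Lambda^2},\qquad\lambda=\min\Big\{1,\sqrt{\frac{D\Lambda}{3m}}\Big\}.$$
Let $z=(A_1,\dots,A_D)$ consist of independent uniform subsets of $[\Lambda]$ of odd size. To generate an example, draw $j\in[D]$ and $\omega\in\{\pm1\}^\Lambda$ uniformly. Set $x=e_j\otimes\omega/\sqrt\Lambda$, and draw $y\in\{\pm1\}$ with mean $\lambda\chi_{A_j}(\omega)$. This uses $D\Lambda\le d$ coordinates. All users have this distribution.

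**The benchmark.** On an odd number $a$ of bits, the correlation of majority with parity has absolute value
$$2^{1-a}\binom{a-1}{(a-1)/2}\ge\frac1{\sqrt{2a}}.$$
Let $\sigma_j$ be its sign for $a=|A_j|$, and put $w=(D\Lambda)^{-1/2}\sum_j\sigma_j\,e_j\otimes\mathbf 1_{A_j}$. Then $\|w\|\le1$. Since each $|A_j|$ is odd, we always have $|\langle w,x\rangle|\ge1/(\Lambda\sqrt D)>\rho$. Hence
$$\mathrm{OPT}_\rho\le\frac12-\frac\lambda{2\sqrt{2\Lambda}}.\tag{7}$$

**The correlation.** Let $P_z$ be the law of one user's $m$ examples, and let $Q$ be the same law with uniform labels. If $z$ and $z'$ agree in $N$ blocks, then
$$0\le\mathbb E_Q[\psi_z\psi_{z'}]=(1+\lambda^2N/D)^m-1\le e^{\Lambda N/3}-1.$$
For uniform $z'$, we have $N\sim\mathrm{Binomial}(D,2^{1-\Lambda})$. Since $e^{1/3}\le\sqrt2$,
$$\kappa\le\exp(2D\,2^{-\Lambda/2})-1\le4D\,2^{-\Lambda/2}.$$
For a large enough constant $C$, the last inequality is valid and Lemma 6 applies with $\gamma=1/(40\sqrt\Lambda)$.

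**The solo experiment.** Fix a user with classifier $h$, and write
$$\hat h_j(A)=\mathbb E_\omega\big[h(e_j\otimes\omega/\sqrt\Lambda)\,\chi_A(\omega)\big].$$
The user's error is $(1-\lambda X)/2$, where $X=\frac1D\sum_j\hat h_j(A_j)\in[-1,1]$.

In the solo experiment, $h$ depends only on the user's sample and on randomness independent of $z$. Suppose we replace the labels in block $j$ by uniform labels. Then $h$ is independent of $A_j$, and Parseval's identity gives $\mathbb E\hat h_j(A_j)^2\le2^{1-\Lambda}$. The likelihood ratio of the original sample to the modified one has second moment $(1+\lambda^2/D)^m\le e^{\Lambda/3}$. By Cauchy–Schwarz, in the unmodified solo experiment,
$$\mathbb EX\le\big(e^{\Lambda/3}2^{1-\Lambda}\big)^{1/2}\le\frac{0.1}{\sqrt\Lambda}.$$

By Lemma 6, the real experiment has $\mathbb EX\le0.1/\sqrt\Lambda+4\gamma=0.2/\sqrt\Lambda$. This holds for every user. Together with (7), it shows that some $z$ has excess risk at least
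$$\frac\lambda{4\sqrt\Lambda}=\frac14\min\Big\{\frac1{\sqrt\Lambda},\sqrt{\frac D{3m}}\Big\}\ge\frac1{20}\min\Big\{\frac1{\sqrt\Lambda},\frac1{\Lambda\rho\sqrt m}\Big\}.\qquad∎$$

### C.3 Proof of Theorem 8

Choose an integer $J\ge4$ with $J\log2>15a\log(16J)$, and set
$$k=J^2,\qquad c=\Big\lfloor\frac{\log(1/\rho)}{3\log(16J)}\Big\rfloor,\qquad\Lambda=Jc,\qquad D=\big\lfloor e^{c/J}/2\big\rfloor.$$
For small $\rho$, we have $n\le\rho^{-a}\le2^{\Lambda/5}$. We also have $D\ge\rho^{-2\nu}$ for some $\nu>0$ depending only on $J$.

**The instance.** Let $z=(A_1,\dots,A_D)$ consist of independent uniform subsets of $[\Lambda]$. For each user $i$ and block $j$, draw an independent uniform $\omega_{ij}\in\{\pm1\}^\Lambda$. Let $N\le(eJ/2)^{2c}$ be the number of subsets of $[\Lambda]$ of size at most $2c$. The distribution $\mathcal D_i$ is uniform on the $D$ examples
$$x_{ij}=N^{-1/2}\,e_j\otimes\big(\chi_I(\omega_{ij})\big)_{|I|\le2c},\qquad y_{ij}=\chi_{A_j}(\omega_{ij}).$$

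**Every such instance has $\mathrm{OPT}_\rho=0$.** For $A\subseteq[\Lambda]$ and $\sigma\in\{\pm1\}^\Lambda$, put $b=\lfloor|A|/2\rfloor-c$ and $H(\omega)=|\{l\in A:\omega_l\ne\sigma_l\}|$. Define
$$G_{A,\sigma}(\omega)=(-1)^b\chi_A(\sigma)\sum_{l=0}^{2c}(-2)^l\binom{H(\omega)-b}l.$$
This polynomial has degree at most $2c$. By the binomial theorem, it equals $\chi_A(\omega)$ whenever $b\le H(\omega)\le b+2c$. Everywhere on the cube,
$$|G_{A,\sigma}|\le4^c\sum_{l\le2c}\binom{4\Lambda}l\le(4eJ)^{2c}.$$
By Parseval's identity, the norm of its vector of Fourier coefficients satisfies the same bound.

Concatenate these vectors for $A_1,\dots,A_D$ and divide by $\sqrt D(4eJ)^{2c}$. The result $w^\sigma$ has norm at most one. Whenever $G_{A_j,\sigma}(\omega_{ij})=y_{ij}$,
$$y_{ij}\langle w^\sigma,x_{ij}\rangle=\frac1{\sqrt{DN}\,(4eJ)^{2c}}>(16J)^{-3c}\ge\rho.$$

Fix the instance and draw $\sigma$ uniformly. By Hoeffding's inequality, this equality fails for some example of a given user with probability at most $2De^{-2c^2/\Lambda}\le e^{-c/J}$. Now draw $k$ independent vectors $\sigma$. The probability that all of them fail for some user is at most $ne^{-kc/J}=ne^{-\Lambda}<1$.

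There are therefore $k$ vectors $w^\sigma$ such that each user is separated with margin greater than $\rho$ by one of them. Any $k$-dimensional subspace containing these vectors gives the required $U$.

**The lower bound.** Regard a user's input as its list $(\omega_{ij},y_{ij})_{j\le D}$. Its private coins select the $m$ indices that form its sample, and the protocol reads only those entries. Let $Q$ be the law of this list with uniform labels. Two secrets that agree in $N'$ blocks have $\mathbb E_Q[\psi_z\psi_{z'}]=2^{N'}-1$. Hence
$$\kappa=(1+2^{-\Lambda})^D-1\le2D\,2^{-\Lambda}.$$
Since $n^4\kappa\le e^{\Lambda/16}2^{-\Lambda/5}\to0$, Lemma 6 applies with $\gamma=0.001$ for small $\rho$.

In the solo experiment, consider a block $j$ that is absent from user $i$'s sample. The user's classifier is independent of $(A_j,\omega_{ij})$. Given $\omega_{ij}$, the label is uniform unless $\omega_{ij}$ is the all-ones vector. The expected error in the real experiment is thus at least
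$$\tfrac12\big(1-m/D-2^{-\Lambda}\big)-2\gamma\ge0.49$$
for small $\rho$. Averaging over the users and fixing the instance completes the proof. ∎

### C.4 Proof of Proposition 9

The loss in step 3 has sensitivity $1/n$, so privacy follows from Fact 11(2). A volume bound gives
$$\log|\mathcal N|=O\big(kk'\log(2k/\rho)\big)=\widetilde O(k/\rho^2).$$

Fix a comparator $(U,v_1,\dots,v_n)$. Apply Fact 11(1) with accuracy $\rho/2$ to the training points, the vectors $Uv_i$ and the columns of $U$. With probability at least $1-1/m$, we have $\|MU\|_F\le\sqrt{2k}$, so some $V\in\mathcal N$ lies within $\rho/4$ of $MU$. On the same event, every training point of user $i$ satisfies
$$|\langle Mx,Vv_i\rangle-\langle x,Uv_i\rangle|\le\|Mx\|\rho/4+\rho/2\le\rho.$$
Thus $\widehat L_i(V,v_i)$ is at most the comparator's empirical margin loss for user $i$. By Fact 11(2), after taking the infimum over comparators,
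$$\mathbb E\,\frac1n\sum_i\widehat L_i(\widetilde U,\hat v_i)\le\mathrm{OPT}_\rho+\frac1m+\frac{2(1+\log|\mathcal N|)}{n\epsilon}.$$

Now condition on $M$, and let $L_i$ be the population version of $\widehat L_i$. For fixed $V$, put
$$X_V=\frac1n\sum_i\sup_v\big(L_i(V,v)-\widehat L_i(V,v)\big).$$
Each supremum is over halfspaces in $\mathbb R^k$, so Fact 11(3) gives $\mathbb EX_V=O(\sqrt{k/m})$. Changing one example changes $X_V$ by at most $1/(nm)$. The bounded differences inequality then yields
$$\mathbb E\max_{V\in\mathcal N}X_V\le O\big(\sqrt{k/m}\big)+\sqrt{\frac{\log|\mathcal N|}{2nm}}\le O\big(\sqrt{k/m}\big)+\frac1m+\frac{\log|\mathcal N|}n.$$
Adding this to the bound on the empirical loss proves the proposition. ∎
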